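# The controller order needed to approach the maximum delay margin under simultaneous gain and phase margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum gain margin and the maximum phase margin can each be approached by controllers of bounded order. We show that this fails for the problem of Ringh, Karlsson and Lindquist, in which the delay margin is maximized subject to a simultaneous gain margin $k>1$ and phase margin $\varphi>0$. Consider a scalar rational plant with $n\ge1$ simple unstable poles, $m$ simple nonminimum phase zeros, and no poles or zeros on the imaginary axis, and suppose that the specification is feasible. Then the best delay margin of a linear time-invariant controller of order $N$ falls short of the maximum by $\exp(-(\pi+o(1))\sqrt{N/d})$, where $d$ is an integer with $n\le d\le n+m$. For minimum phase plants the leading term of the exponent thus depends only on $N$ and the number of unstable poles. The lower bound applies to every design method, and we give a construction that matches it.

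## I. Introduction

An optimal stability margin is useful in design only if an implementable controller comes close to it. For the gain and phase margins, taken one at a time, this is no obstacle. The classical solutions [4], [10] compose a Nevanlinna–Pick interpolant with a conformal map of degree two. Every value below the maximum is therefore reached with an order bounded in terms of the plant alone.

For the delay margin, upper bounds were obtained in [12] and lower bounds in [15]. Ringh, Karlsson and Lindquist [16] sharpened the lower bounds by a frequency-dependent shift. They also posed the problem of maximizing the delay margin while prescribed gain and phase margins hold simultaneously; see also [17]. Their method involves rational approximations whose degrees are chosen by the user, and it does not tell how large these degrees must be. Margins of restricted controllers have been studied for fixed structures such as PID [11], and interpolation with a degree constraint is well understood when the range is a disc [1]. For the simultaneous problem we know of no earlier convergence rate or lower bound on the order.

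In this paper we determine how far any design of a given order can go. Under the assumptions in Section II, coming within $\varepsilon$ of the maximum delay margin requires order
$$(1+o(1))\,\frac{d}{\pi^2}\log^2\frac1\varepsilon ,$$
and this order suffices. The reason is that the extremal Nyquist curve travels $d$ times around the forbidden area, which has four corners, and each passage through a corner creates a branch point.

Root-exponential rates for rational approximation at a branch point go back to Newman [13]; see [18] for sharp constants and [7] for conformal maps. Those results concern uniform approximation of a given function. Here the extremal function is not given, the constraint is one-sided and frequency dependent, and the relevant error is not the uniform one. We find the extremal function by means of a theorem of Forstnerič [5]. The connection between such theorems and frequency domain design was developed in [8].

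Section II states the result and the associated interpolation problem. Section III describes the extremal interpolant. The lower bound is proved in Section IV, and matching controllers are constructed in Section V. Sections VI and VII contain examples and conclusions. The longer proofs are in the Appendix.

## II. Simultaneous margins with controllers of bounded order

Let $\mathbb C_+$ be the open right half plane and $\bar{\mathbb C}_+$ its closure, including $\infty$. Let $\mathcal A$ consist of the functions that are analytic in $\mathbb C_+$ and continuous on $\bar{\mathbb C}_+$. Frequencies range over the circle $\hat{\mathbb R}=\mathbb R\cup\{\infty\}$. The letters $c,C$ denote positive constants that depend only on the problem data and on parameters declared fixed.

### A. The problem and the main result

We make the following assumption on the plant.

**(A1)** $P$ is scalar, real, rational and proper, with no poles or zeros on $i\mathbb R$. Its poles $p_1,\dots,p_n$ and zeros $z_1,\dots,z_m$ in $\mathbb C_+$ are simple, and $n\geq1$.

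A *controller* is a real proper rational $K$ such that $PK$ is strictly proper. Its *order* is its McMillan degree. Fix $k>1$ and $0<\varphi<\pi$. We say that $K$ *tolerates* $\tau$ if it has no unstable cancellation with $P$ and
$$1+\kappa e^{-i\theta}e^{-st}P(s)K(s)\ne0 \tag{1}$$
for all $\operatorname{Re}s\ge0$, $\kappa\in[1,k]$, $|\theta|\le\varphi$ and $t\in[0,\tau]$.

**(A2)** Some controller tolerates some $\tau>0$.

Let $\tau_N$ be the supremum of the delays tolerated by controllers of order at most $N$, and let $\tau_{\max}=\sup_N\tau_N$.

**Theorem 1.** *Let $k>1$ and $0<\varphi<\pi$, and assume (A1) and (A2). Then $\tau_N<\tau_{\max}<\infty$ for all $N$, and there is an integer $d$ with $n\le d\le n+m$ such that*
$$\lim_{N\to\infty}\frac1{\sqrt N}\log\frac1{\tau_{\max}-\tau_N}=\frac{\pi}{\sqrt d}. \tag{2}$$
*In particular, $d=n$ if $P$ is minimum phase. If $n=m=1$, then $d=1$ for $p_1<z_1$ and $d=2$ for $z_1<p_1$.*

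### B. The interpolation problem

We normalize the loop at the middle of the gain interval by setting
$$a=\tfrac12\log k,\qquad L=\sqrt k\,PK,\qquad T=L/(1+L).$$
Throughout, $L$ and $T$ are related in this way. Define the rectangles
$$R=[-a,a]+i[-\varphi,\varphi],\qquad R_\tau(\omega)=R+i\omega[0,\tau].$$
Then (1) reads
$$L(s)e^{-st}\notin-\exp R\qquad\text{for all } t\in[0,\tau]. \tag{3}$$

At $s=i\omega$ the forbidden area for $L$ is the annular sector $-\exp R_\tau(\omega)$, as in [16, Sec. VII]. It closes to an annulus at $|\omega|=\bar\omega:=2(\pi-\varphi)/\tau$. Take the component of its complement in the Riemann sphere that contains $0$, and let $\Omega_\tau(\omega)$ be the corresponding set of values of $T$. For $|\omega|\ge\bar\omega$ this is the disc $D$ that corresponds to $|L|<e^{-a}$, and we put $\Omega_\tau(\infty)=D$.

The domains $\Omega_\tau(\omega)$ are simply connected and contain $D$. They depend only on $\omega\tau$ and shrink as $\tau$ grows. Since $-1$ is an interior point of $-\exp R$, they all lie in a fixed disc $|x|<M$. The set $\mathcal O_\tau=\{(\omega,x):x\in\Omega_\tau(\omega)\}$ is open in $\hat{\mathbb R}\times\mathbb C$.

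Call $T\in\mathcal A$ *$\tau$-admissible* if $T(i\omega)\in\Omega_\tau(\omega)$ for all $\omega$. Such a $T$ satisfies $|T|\le M$, and (3) holds for $\operatorname{Re}s\ge0$. Indeed, for $w\in R$ and $t\in[0,\tau]$ the function
$$1+T(s)(e^{-w-st}-1) \tag{4}$$
has no zeros on $i\mathbb R$ or outside a fixed large half disc. It equals $1$ for $w=t=0$, so by the argument principle it has no zeros at all.

Let $\nu=n+m$. Write the conditions $T(p_j)=1$ and $T(z_j)=0$ as $T(s_j)=v_j$, $j=1,\dots,\nu$, and define the *defect*
$$\delta(T)=\max_j|T(s_j)-v_j|.$$
An *interpolant* is a function with defect zero. As in [16], [17], a controller tolerates $\tau$ if and only if its $T$ is a $\tau$-admissible interpolant.

Let $\tau_*\ge\tau_{\max}$ be the supremum of those $\tau$ for which there is a $\tau$-admissible interpolant, not necessarily real or rational. We shall see that $\tau_*=\tau_{\max}$. The number $\tau_*$ is finite, because $\bar\omega\to0$ as $\tau\to\infty$, and Poisson's formula would then force $1=T(p_1)$ into $\bar D$. The supremum is not attained, because $\mathcal O_\tau$ is open.

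From now on *admissible* means $\tau_*$-admissible, and $R(\omega)$, $\Omega(\omega)$, $\mathcal O$ and $\bar\omega$ refer to $\tau_*$. A loss of delay margin can be traded for a defect by rescaling time. If $\tilde T$ is a $\tau$-admissible interpolant with $\tau\ge\tau_*/2$, then $T(s)=\tilde T(\tau_*s/\tau)$ is admissible, and Cauchy's estimate gives
$$\delta(T)\le C(\tau_*-\tau). \tag{5}$$
Admissible functions can thus have arbitrarily small defect, but not defect zero.

## III. The extremal interpolant

### A. Convergence of nearly optimal designs

The following functions play the role that Blaschke products have in Nevanlinna–Pick theory.

**Lemma 2.** *There are admissible functions $T_\ell$ with $\delta(T_\ell)\to0$ such that, for every admissible $T$ and all sufficiently large $\ell$:*

*(i) $T_\ell-T$ has exactly $\nu-1$ zeros in $\mathbb C_+$, and $|T_\ell-T|\ge c_T>0$ on the imaginary axis, with $c_T$ independent of $\ell$;*

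*(ii) on the imaginary axis, $1-T/T_\ell$ has a continuous argument of modulus at most $6\pi$.*

*Proof:* See Appendix A. ∎

Passing to a subsequence, let $T_\ell\to T_*$ locally uniformly in $\mathbb C_+$. Then $|T_*|\le M$ and $T_*(s_j)=v_j$.

**Proposition 3.** *Let $\gamma=4\nu+9$. On each fixed bounded subset of $\mathbb C_+$, every admissible $T$ satisfies*
$$|T(s)-T_*(s)|\le C\,\delta(T)\,(\operatorname{Re}s)^{-\gamma}. \tag{6}$$
*Moreover, $T_*(\bar s)=\overline{T_*(s)}$.*

*Proof:* Apply Lemma 2 to $T$ and to the admissible function $0$. For large $\ell$ this gives $T_\ell=B_1g_1$ and $T_\ell-T=B_2g_2$. Here $B_1,B_2$ are Blaschke products of degree $\nu-1$, the functions $g_1,g_2$ are invertible in $\mathcal A$, and $c\le|g_1|\le M$.

Let $g=g_2/g_1=(1-T/T_\ell)B_1/B_2$. On the axis, and hence in $\mathbb C_+$, its argument oscillates by at most $12\pi+4\pi(\nu-1)<\gamma\pi$. A unimodular multiple of $g^{1/\gamma}$ therefore has positive real part. By the Schwarz–Pick lemma,
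$$|g(s)|\le C|g(s_j)|(\operatorname{Re}s)^{-\gamma}\qquad\text{for each } j.$$

Fix disjoint discs about the $\nu$ nodes. One of them contains no zero of $B_2$. At its node $|B_2(s_j)|\ge c$, so $|g(s_j)|\le C(\delta(T)+\delta(T_\ell))$. Since $|T_\ell-T|\le M|g|$, letting $\ell\to\infty$ gives (6). Applying (6) to the admissible functions $\overline{T_\ell(\bar s)}$ gives the symmetry. ∎

### B. The extremal Nyquist curve

We need coordinates at the boundary of the forbidden area. Let $|\omega'|<\bar\omega$ and $w_1\in\partial R(\omega')$, with $w_1=\pm a$ if $\omega'=0$. Write $w_1=w_0+i\omega't$, where $t\in[0,\tau_*]$ and $w_0$ lies on the corresponding open side or corner of $R$. Put
$$y(s,x)=e^{i\phi}\Big(\log\frac{-x}{1-x}-w_0-st\Big), \tag{7}$$
where the logarithm takes values near $w_1$. Let $\Sigma=\{|\arg y|<\pi/2\}$ at a side and $\Sigma=\{|\arg y|<3\pi/4\}$ at a corner.

For a suitable rotation $\phi$, the following holds locally. We have $x\in\Omega(\omega)$ if and only if $y(i\omega,x)\in\Sigma$. Moreover, (3) implies $y(s,T(s))\in\Sigma$ also off the axis.

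**Proposition 4.** *The function $T_*$ belongs to $\mathcal A$, and $L_*=T_*/(1-T_*)$ has the following properties.*

*(i) For $|\omega|\ge\bar\omega$ we have $|L_*(i\omega)|=e^{-a}$. For $|\omega|<\bar\omega$ we have $L_*(i\omega)=-e^{w(i\omega)}$ with $w(i\omega)\in\partial R(\omega)$.*

*(ii) As $\omega$ increases from $-\bar\omega$ to $\bar\omega$, the point $w(i\omega)$ starts and ends on the left side and visits the sides in counterclockwise order. It is at a corner for exactly $4d$ frequencies $\omega_1<\dots<\omega_{4d}$, which are nonzero and symmetric about $0$.*

*(iii) $L_*$ has exactly $d$ poles and at most $\nu-1$ zeros in $\mathbb C_+$, and $n\le d\le n+m$.*

*(iv) $T_*$ is analytic at every point of the axis, including $\infty$, other than the points $i\omega_j$. Near $i\omega_j$, with $\zeta=s-i\omega_j$,*
$$y(s,T_*(s))=f(\zeta)^{3/2},\qquad T_*(s)=A(\zeta)+\zeta^{3/2}E(\zeta), \tag{8}$$
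*where $f,A,E$ are analytic at $0$, $f(0)=0$, $f'(0)>0$ and $E(0)\neq0$.*

*Proof:* See Appendix B. ∎

This defines the integer $d$ in Theorem 1.

## IV. A lower bound on the order

The exponent in (6) is too large to give the constant in (2). Near a corner it can be improved, since admissible functions can deviate from $T_*$ only to one side.

**Lemma 5.** *There are $r,C>0$ with the following property. If $T$ is admissible, $\delta(T)\le\delta$ and $\zeta=s-i\omega_j$, then*
$$|T(s)-T_*(s)|\le C\delta\,\frac{|\zeta|^{1/2}}{\operatorname{Re}\zeta}\qquad\text{whenever } |\zeta|\le r \text{ and } |\zeta|\operatorname{Re}\zeta\ge C\delta .$$

*Proof:* See Appendix C. ∎

We now count poles. Integrating the error against a squared factor that cancels the poles is a standard device in rational approximation, cf. [6]. The final integral estimate is Newman's [13].

**Proposition 6.** *As $\delta\to0$, every admissible rational $T$ with $\delta(T)\le\delta$ satisfies*
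$$\deg T\ge(1-o(1))\,d\,\pi^{-2}\log^2(1/\delta).$$

*Proof:* Fix $0<\beta<\pi/2$, $0<\eta<1/4$ and an integer $q\ge2/\eta$, and put $\Lambda=\log(1/\delta)$. Fix $r$ so small that Lemma 5 applies, the discs $|s-i\omega_j|\le r$ are disjoint, and on each of them (8) holds with $\operatorname{Re}(E/E(0))\ge1/2$.

Consider one corner and work in the variable $\zeta$. The map $\xi=(-\zeta)^\alpha$, with $\alpha=\pi/(2\pi-2\beta)$, takes the sector $S=\{|\arg(-\zeta)|<\pi-\beta\}$ onto $\mathbb C_+$. All poles of $T$ lie in $S$. Let $\xi_l$ be their images, repeated by multiplicity. For $\delta^{1/2-\eta}\le\rho\le\delta^\eta$ define
$$B(\zeta)=\prod_l\frac{\xi-\xi_l}{\xi+\bar\xi_l},\qquad H(\zeta)=B(\zeta)\overline{B(\bar\zeta)}\Big(\frac{-\rho\zeta}{(\zeta-\rho)^2}\Big)^q .$$
On $\bar S$ we have $|H|\le C\min(|\zeta|/\rho,\rho/|\zeta|)^q$. On the negative axis $H\ge0$, and $H(-x)\ge c|B(-x)|^2$ for $\rho\le x\le e\rho$.

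The function $TH$ is analytic in $S$, so its integral over $\partial S$ vanishes. The two rays of $\partial S$ lie in the right half plane, where $|T|\le M$. Hence, if $\Gamma$ is the part of $\partial S$ in $|\zeta|\le r$,
$$\int_\Gamma TH\,d\zeta=O(\rho^q).$$
For $T_*$ we use (8) and move the two rays onto the two sides of the negative axis. This gives
$$\int_\Gamma T_*H\,d\zeta=\pm2i\int_0^rx^{3/2}E(-x)H(-x)\,dx+O(\rho^q).$$

By Lemma 5, $|T-T_*|\le C\delta|\zeta|^{-1/2}$ on the part of $\Gamma$ where $|\zeta|\ge C\sqrt\delta$. Therefore
$$\int_\Gamma|T-T_*||H|\,|d\zeta|\le C\delta\rho^{1/2}+C(\sqrt\delta/\rho)^q .$$
Both $\rho^q$ and $(\sqrt\delta/\rho)^q$ are at most $\delta^2\le\delta\rho^{1/2}$. Combining the last three displays, we obtain
$$\int_\rho^{e\rho}|B(-x)|^2\,\frac{dx}x\le C\delta\rho^{-2}.$$
By Jensen's inequality, the integral of $\log|B(-x)|^{-2}$ against $dx/x$ over the same interval is at least $\Lambda+2\log\rho-C$. Summing over $\rho=e^{-h}$, for the integers $h\in[\eta\Lambda,(\frac12-\eta)\Lambda]$, gives
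$$\int_0^{e\delta^\eta}\log\frac1{|B(-x)|^2}\,\frac{dx}x\ge\Big(\frac14-\eta\Big)\Lambda^2-C\Lambda. \tag{9}$$

Each pole contributes at most
$$\frac2\alpha\int_0^\infty\log\Big|\frac{x+|\xi_l|}{x-|\xi_l|}\Big|\,\frac{dx}x=\frac{\pi^2}\alpha$$
to the left side of (9). A pole outside the disc $|\zeta|\le r$ contributes only $O(\delta^{\alpha\eta})$. Since the discs are disjoint, adding (9) over the $4d$ corners yields
$$\big(\pi^2/\alpha+C\delta^{\alpha\eta}\big)\deg T\ge d(1-4\eta)\Lambda^2-C\Lambda .$$
Let first $\delta\to0$, and then $\eta\to0$ and $\beta\to\pi/2$. ∎

## V. Controllers that attain the bound

We first approximate $T_*$, allowing larger errors near the corners. We then push the approximation into the allowed region by a correction of lower degree.

Fix $0<\mu<1/2$ and put $b=3/2+\mu$. Fix $r<1$ such that the functions $A,E$ in (8) are analytic on the disjoint discs $|s-i\omega_j|\le r$. For a large integer $J$ let
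$$\sigma=re^{-\pi\sqrt{J+1/2}},\qquad W(s)=1+\sum_{j=1}^{4d}(|s-i\omega_j|+\sigma)^{-\mu}.$$

**Lemma 7.** *There is a real rational interpolant $\hat T\in\mathcal A$ of degree at most $4dJ+C\sqrt J$ such that $|\hat T-T_*|\le C\sigma^bW$ on $\bar{\mathbb C}_+$.*

*Proof:* See Appendix D. ∎

Fix an open interval $I$ whose closure lies in $(\omega_{4d-1},\omega_{4d})$. By Proposition 4(ii), these frequencies are positive and $w(i\omega)$ is on the top side of $R(\omega)$. This side recedes when the delay is reduced.

**Lemma 8.** *There is $\eta>0$ such that, for all large $J$, there is a real rational $V\in\mathcal A$ of degree at most $C\sqrt J$ with the following properties. It vanishes at the nodes, and $|V|\le CW$ on the axis. For $\omega\notin\pm I$ we have $|V(i\omega)|\ge cW(i\omega)$ and*
$$T_*(i\omega)+\xi\in\Omega(\omega)\quad\text{whenever } 0<|\xi|<\eta \text{ and } |\arg(\xi/V(i\omega))|<\eta. \tag{10}$$

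*Proof:* See Appendix E. ∎

*Proof of Theorem 1:* Let $T=\hat T+C_0\sigma^bV$ with $C_0$ a large constant. This is a real rational interpolant. For $\omega\notin\pm I$,
$$T-T_*=C_0\sigma^bV\,(1+O(1/C_0)),$$
and this is $O(\sigma^{3/2})$ once $C_0$ is fixed. By (10), $T(i\omega)\in\Omega(\omega)$ for large $J$.

For $\omega\in I$ we have $T-T_*=O(\sigma^b)$, so $\arg(-L(i\omega))=\varphi+\omega\tau_*+O(\sigma^b)$. This lies in $(\varphi+\omega\tau,\,2\pi-\varphi)$ if $\tau=\tau_*-C\sigma^b$ with a suitable $C$. The interval $-I$ follows by symmetry. Hence $T$ is $\tau$-admissible.

Next replace $L$ by $L/(1+\epsilon s)^h$, where $h\ge1$ is at least the relative degree of $P$. This preserves the interpolation conditions, and it preserves the bound $|L|<e^{-a}$ outside a large half disc. Inside the half disc the change in $T$ tends to zero with $\epsilon$. For small $\epsilon$, therefore, $K=L/(\sqrt kP)$ is a controller that tolerates $\tau$. We have shown that
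$$\tau_*-\tau_N\le Ce^{-b\pi\sqrt J}\qquad\text{if } N\ge4dJ+C\sqrt J .$$
Thus $\tau_{\max}=\tau_*$. Letting $b\to2$ shows that the lower limit in (2) is at least $\pi/\sqrt d$.

Conversely, suppose that a controller of order at most $N$ tolerates $\tau\ge\tau_*/2$. By (5) there is an admissible rational function of degree at most $N+\deg P$ and defect at most $C(\tau_*-\tau)$. Proposition 6 shows that $\tau_N<\tau_*$ and that the upper limit in (2) is at most $\pi/\sqrt d$.

Finally let $n=m=1$, so that $d\in\{1,2\}$. The function $T_*$ is real on $[0,\infty)$, and exactly $2d$ corner frequencies are negative.

- If $d=1$, then $w(0)=a$ and $T_*(0)>1$. Hence $T_*=1$ somewhere in $(0,z_1)$. The only pole of $L_*$ in $\mathbb C_+$ is $p_1$, so $p_1<z_1$.
- If $d=2$, then $w(0)=-a$ and $T_*(0)<0$. Hence $T_*$ vanishes in $(0,p_1)$. Its only zero in $\mathbb C_+$ is $z_1$, so $z_1<p_1$. ∎

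*Remark 1:* The function $T$ constructed above can itself serve as the shift $T_0$, by [16, Rem. 2]. Thus (2) is the best rate obtainable from any choice of shift and weights in that method, and no other method has a better one.

*Remark 2:* Inequality (9) holds at each corner separately, and $r$ may be arbitrarily small. Hence, along any sequence of controllers that attains the rate (2), each small fixed disc about a point $i\omega_j$ contains $(1+o(1))N/(4d)$ poles of $T$.

## VI. Examples

The design example in [16, Sec. VIII-E] has $k=1.5$, $\varphi=\pi/12$ and
$$P(s)=0.1\,\frac{(0.1s-1)(s+0.1659)}{(s-0.1081)(s^2+0.2981s+0.06281)} .$$
The controller given there verifies (A2). Since $p_1=0.1081<z_1=10$, we have $d=1$, and
$$\tau_{\max}-\tau_N=e^{-(\pi+o(1))\sqrt N}.$$

Two other plants from [16, Sec. VIII] are covered explicitly, for any feasible $k>1$ and $\varphi>0$. For $1/((s-p_1)(s-p_2))$ with distinct positive poles, $d=2$. For $(s-z)/(s-p)$, the asymptotic order is $\pi^{-2}\log^2(1/\varepsilon)$ when $0<p<z$, and twice as large when $0<z<p$.

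## VII. Conclusions

Under (A1) and (A2), with $k>1$ and $\varphi>0$, controllers of bounded order cannot approach the maximum delay margin. The gap decreases root-exponentially with the order, and the constant is set by the number of corners on the extremal Nyquist curve.

The result is asymptotic and gives no numerical bound for a particular $N$. The construction starts from $T_*$, which we have not computed. When $m\ge1$ and $n+m\geq3$, we have located $d$ only between $n$ and $n+m$. Independent margins, and the cases $k=1$ and $\varphi=0$, have different forbidden areas and are not covered.

## Appendix

### A. Proof of Lemma 2

We use the following result, transferred from the disc to $\mathbb C_+$. In [5] the set of values below appears as a fiber of a polynomial hull.

**Theorem (Forstnerič [5]).** *Let $Y(\omega)$, $\omega\in\hat{\mathbb R}$, be closed Jordan domains that contain $0$ in their interiors and whose boundaries form a smooth family of smooth curves. For $s_0\in\mathbb C_+$, the set*
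$$\{g(s_0): g\in\mathcal A,\ g(i\omega)\in Y(\omega)\text{ for all }\omega\}$$
*is compact. Each of its boundary points equals $g(s_0)$ for a zero-free $g\in\mathcal A$ with $g(i\omega)\in\partial Y(\omega)$ for all $\omega$.*

Let $\psi_\omega:\mathbb D\to\Omega(\omega)$ be the Riemann map with $\psi_\omega(0)=0$ and $\psi_\omega'(0)>0$. By Carathéodory's kernel theorem it depends continuously on $\omega$, locally uniformly in $\mathbb D$. This also holds at $\pm\bar\omega$, where the kernel with respect to $0$ is $D$.

A compact set $\mathcal E\subset\mathcal O$ therefore has all its fibers in $\psi_\omega(\rho\mathbb D)$ for one $\rho<1$. Smooth $\psi_\omega$ slightly in $\omega$ and restrict it to a closed disc of radius between $\rho$ and $1$. This gives a smooth family of closed Jordan domains $Y(\omega)\subset\Omega(\omega)$ whose interiors contain the fibers of $\mathcal E$.

Let $\mathcal E_\ell$ be a compact exhaustion of $\mathcal O$. Take an admissible function with defect at most $1/\ell$, and replace its values at the nodes by the values $v_j$, one at a time. The first set of data is attained by an admissible function, and the last is not. Hence there are an index $j$ and an admissible $T_0$ with $\delta(T_0)\le1/\ell$ such that no admissible function equals $v_j$ at $s_j$ and agrees with $T_0$ at the other nodes. Since $\mathcal O$ is open, we may take $T_0$ rational.

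Choose a family $Y_\ell(\omega)$ as above for the union of $\mathcal E_\ell$ and the graph of $T_0$. Let $B$ be the Blaschke product of the nodes other than $s_j$. Apply the theorem to $(Y_\ell(\omega)-T_0(i\omega))/B(i\omega)$ at the point $s_j$. The set of values contains $0$ but not $(v_j-T_0(s_j))/B(s_j)$, so it has a boundary point on the segment between them. With the corresponding $g$, put $T_\ell=T_0+Bg$. Then $T_\ell$ is admissible, $\delta(T_\ell)\le1/\ell$, and $T_\ell(i\omega)\in\partial Y_\ell(\omega)$.

Let $T$ be admissible. For large $\ell$, a fixed neighborhood of its graph lies in $\mathcal E_\ell$, which gives the lower bound in (i). The graphs of $T$ and $T_0$ are homotopic within the interiors of the $Y_\ell(\omega)$. Hence $T_\ell-T$ has the same winding number as $T_\ell-T_0=Bg$, and so it has $\nu-1$ zeros.

For (ii), note that $0$ can be joined to any point of $\Omega(\omega)$ by two circular arcs, counting segments as arcs. In the $L$-plane, follow a ray through the gap in the forbidden area and then a circle about the origin; for points of $D$ one segment suffices. The same path, followed by a short segment, serves for nearby frequencies. By compactness, for large $\ell$ and every $\omega$, three circular arcs join $0$ to $T(i\omega)$ in the interior of $Y_\ell(\omega)$.

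On this interior, take the branch of $\arg(1-x/T_\ell(i\omega))$ that vanishes at $x=0$. It is continuous in $(\omega,x)$ and changes by at most $2\pi$ along each arc. ∎

### B. Proof of Proposition 4

*Step 1: cluster values.* Let $T$ be admissible. By Lemma 2(i), $|T_\ell-T|\ge c_T|B_\ell|$ in $\mathbb C_+$, where $B_\ell$ is a Blaschke product of degree $\nu-1$. Passing to a subsequence gives
$$|T_*-T|\ge c_T|B|, \tag{11}$$
where $B$ is a Blaschke product of degree at most $\nu-1$. Taking $T$ constant shows that

$(\ast)$ $L_*$ takes each value of modulus less than $e^{-a}$ at most $\nu-1$ times in $\mathbb C_+$.

By (11), $T(i\omega)$ is not a cluster value of $T_*$ at $i\omega$. Moreover, every point $\psi_\omega(\lambda)$ of $\Omega(\omega)$ equals $T(i\omega)$ for some admissible $T$. One may take $T(s)=\psi_\omega(\lambda\epsilon/(\epsilon+s-i\omega))$ with $\epsilon$ small, or a constant if $\omega=\infty$. Thus $T_*$ has no cluster value in $\Omega(\omega)$ at $i\omega$.

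For $T=T_*$ the function (4) is nonzero at $p_1$. By Hurwitz's theorem, $L_*$ therefore satisfies (3) in $\mathbb C_+$. It follows that the cluster set $X(\omega)$ of $L_*$ at $i\omega$ misses $-\exp(\operatorname{int}R(\omega))$.

*Step 2: high frequencies.* Since $D$ is convex, $\operatorname{dist}(T_\ell(s),D)$ is at most $M$ times the harmonic measure of $[-i\bar\omega,i\bar\omega]$ at $s$. The same holds for $T_*$. Together with Step 1, this gives $|L_*|\to e^{-a}$ at every $i\omega$ with $|\omega|>\bar\omega$, including $\infty$. By reflection, $T_*$ is analytic there.

*Step 3: continuity for $|\omega|<\bar\omega$.* Here $X(\omega)\subset-\exp\partial R(\omega)$. So locally $w=\log(-L_*)$ has a bounded branch whose cluster values at $i\omega$ lie in $\partial R(\omega)$.

For fixed $\omega$, the function $\operatorname{dist}(w(s),R(\omega))$ is subharmonic, and its upper limit at $i\omega'$ is at most $\tau_*|\omega'-\omega|$. On a small half disc it is therefore at most $C\operatorname{Re}\sqrt{s-i\omega}$. By (3), $w(s)$ cannot lie deeper than $\tau_*|s-i\omega|$ inside $R(\omega)$. Hence, locally uniformly in $\omega$,
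$$\operatorname{dist}(w(s),\partial R(\omega))\le C|s-i\omega|^{1/2}.$$
The image under $w$ of the disc with center $s$ and radius $\operatorname{Re}s$ thus contains no disc of radius larger than $C(\operatorname{Re}s)^{1/2}$. Bloch's theorem gives $|w'(s)|\le C(\operatorname{Re}s)^{-1/2}$, so $w$ extends continuously to the axis. By symmetry, $w(0)=\pm a$.

*Step 4: local form.* In the coordinate (7), the function $y_*(s)=y(s,T_*(s))$ lies in $\Sigma$ for $\operatorname{Re}s>0$ and in $\partial\Sigma$ on the axis. Put $f=y_*$ at a side and $f=y_*^{2/3}$ at a corner. Then $f$ has positive real part and is imaginary on the axis. It therefore extends analytically, with $f'>0$ on the axis. This gives analyticity at the sides and the first formula in (8). Solving (7) for $x$ and separating even and odd powers of $y$ gives the second.

The inequality $f'>0$ has three consequences.

- The corner frequencies are isolated, and at each of them $w$ passes to the next side counterclockwise.
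- $\operatorname{Re}w(i\omega)$ decreases strictly on the top side and increases strictly on the bottom side.
- Taking $t=0$, we have $w'>0$ where $w=a$, and $w'<0$ where $w=-a$.

During a complete passage along the left side, $\operatorname{Im}w$ goes from at least $\varphi$ to at most $-\varphi$. So $w=-a$ somewhere. Near that point $L_*$ takes, in $\mathbb C_+$, every value of modulus less than $e^{-a}$ that is close enough to $-e^{-a}$. By $(\ast)$ there are at most $\nu-1$ complete passages. Hence there are only finitely many corner frequencies.

*Step 5: the closing frequency.* Just below $\bar\omega$, the point $w(i\omega)$ stays on one side. We show that it is the left side.

The set $X(\bar\omega)$ is connected and meets the circle $|L|=e^{-a}$. By Step 1 it misses the inside of this circle, and its points with $e^{-a}<|L|<e^a$ lie on a single radial segment. Those points are thus boundary points of $X(\bar\omega)$.

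Iversen's theorem [2, Ch. 5] states that the boundary of the cluster set of a meromorphic function is contained in its boundary cluster set. Here the latter consists of the limit points of $L_*(i\omega)$ as $\omega\to\bar\omega$, $\omega\ne\bar\omega$. By the monotonicity in Step 4, at most one of these lies on the open segment. Connectedness now forces $X(\bar\omega)\subset\{|L|=e^{-a}\}$. This excludes the right and bottom sides.

Suppose that the side is the top one. Put $\zeta=s-i\bar\omega$, continue $w$ to a half disc about $i\bar\omega$, and let
$$h=w+a-i\varphi-s\tau_* .$$
Then $h$ has bounded real part. On the axis it is positive below $i\bar\omega$, where it tends to $0$, and imaginary above. So $h^2$ extends by reflection to a punctured disc. It omits an open set that contains all large positive numbers, and the singularity is therefore removable.

Consequently $h\sim c\,(i\zeta)^{l/2}$ with $c>0$ and $l$ a positive odd integer. On the ray $\arg\zeta=\pi/4$, the argument of $h+\tau_*\zeta$ tends to $3\pi/8$ if $l=1$, and to $\pi/4$ otherwise. In both cases
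$$w-2\pi i=-a-i\varphi+h+\tau_*\zeta\in R$$
for small $\zeta$ on this ray, contradicting (3).

So the side is the left one, and reflection shows that $T_*$ is analytic at $i\bar\omega$. The point $-i\bar\omega$ follows by symmetry. This proves (i), (ii) and (iv) for some integer $d\geq0$.

*Step 6: counting.* The curve $1+L_*(i\omega)$ meets the negative real axis only where $w=a$. By Step 4 this happens exactly once during each passage along the right side, always in the same direction. Since $1+L_*$ has no zeros, the argument principle shows that $L_*$ has $d$ poles in $\mathbb C_+$. Hence $d\ge n$. There are $d-1$ complete passages along the left side, so $d\le\nu$. The bound on the zeros is $(\ast)$. ∎

### C. Proof of Lemma 5

We may assume that $\delta$ is small. Take $w_0$ and $t$ from the coordinate (7) at the corner. Let $\Psi$ map the complement of $-\exp R$ in the sphere conformally onto $\mathbb C_+$, sending the corner $-e^{w_0}$ to $0$. By reflection, near this corner $\Psi$ is an analytic function of $y^{2/3}$ with nonzero derivative.

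By (3), the functions
$$F=\Psi(Le^{-st}),\qquad F_*=\Psi(L_*e^{-st})$$
are analytic in $\mathbb C_+$ and have positive real part. By (8), $F_*$ is analytic at $\zeta=0$, has a simple zero there, and is imaginary on the nearby part of the axis. Moreover, for small $\zeta\in\mathbb C_+$,
$$|T-T_*|\asymp|\zeta|^{1/2}|F-F_*|\quad\text{if } |T-T_*|\le c|\zeta|^{3/2}\ \text{ or }\ |F-F_*|\le c|\zeta|. \tag{12}$$
Indeed, either condition makes $y(s,T(s))/y_*(s)$ close to $1$, and $|y_*|\asymp|\zeta|^{3/2}$.

Let $u=\max(\operatorname{Re}(F_*-F),0)$. Since $u\le\operatorname{Re}F_*\le C\operatorname{Re}\zeta$, extending $u$ by zero gives a continuous subharmonic function on a fixed disc $|\zeta|\le r$. With $\gamma'=\gamma+2$ it satisfies
$$u\le C\delta|\operatorname{Re}\zeta|^{-\gamma'}.$$
This follows from (6) and (12) where $\delta|\operatorname{Re}\zeta|^{-\gamma'}$ is small, and from boundedness elsewhere.

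We remove the singular factor by an argument of Domar's type [3]. Let $\zeta_0$ maximize $(r-|\zeta|)^{\gamma'}u(\zeta)$, and put $\rho=(r-|\zeta_0|)/2$. On the disc $|\zeta-\zeta_0|\le\rho$ we have $u\le2^{\gamma'}u(\zeta_0)$. The strip $|\operatorname{Re}\zeta|<\epsilon\rho$ covers at most a fraction $2\epsilon$ of this disc. The mean value inequality gives
$$u(\zeta_0)\le2^{\gamma'+1}\epsilon\,u(\zeta_0)+C\delta(\epsilon\rho)^{-\gamma'}.$$
Choosing $\epsilon=2^{-\gamma'-2}$, we obtain $u\le C\delta$ for $|\zeta|\le r/2$.

Thus $F-F_*+C\delta$ has positive real part on the half disc of radius $r/2$. By (6) and (12) it is $O(\delta)$ at $\zeta=r/4$. The Schwarz–Pick lemma gives $|F-F_*|\le C\delta/\operatorname{Re}\zeta$ for $|\zeta|\le r/4$. Now (12) proves the lemma, with $r/4$ in place of $r$. ∎

### D. Proof of Lemma 7

We use the tapered poles and the quadrature idea of [9], with a weighted error estimate. At each corner put
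$$G(\zeta)=\frac1\pi\int_0^r\frac{x^{3/2}E(-x)}{\zeta+x}\,dx .$$
This function is bounded near $0$ and has the same jump across $(-r,0)$ as $\zeta^{3/2}E(\zeta)$. Hence $T_*$ minus the sum of the $4d$ functions $G$ is analytic in a neighborhood of $\bar{\mathbb C}_+$ in the sphere.

Substitute $x=\sigma e^u$, and let $u_0=\pi\sqrt{1/2}$ and $u_1=\pi\sqrt{J+1/2}$. Then
$$G(\zeta)=\int_{-\infty}^{u_1}g(u)\,du,\qquad g(u)=\frac{x^{5/2}E(-x)}{\pi(\zeta+x)}.$$
Let $\operatorname{Re}\zeta\ge0$. Since $b\pi/4<\pi/2$, the function $g$ is analytic on the rectangle
$$\Pi=\{u_0\le\operatorname{Re}u\le u_1,\ |\operatorname{Im}u|\le b\pi/4\},$$
and $|g|\le C|x|^{5/2}/(|\zeta|+|x|)$ there. Define
$$Q(\zeta)=\sum_{l=1}^J\frac{\pi}{2\sqrt l}\,g(\pi\sqrt l)=\frac1{2i}\oint_{\partial\Pi}g(u)\cot(u^2/\pi)\,du .$$
This is a rational function of $\zeta$, with at most simple poles at the $J$ points $-\sigma e^{\pi\sqrt l}$.

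For $\pm\operatorname{Im}u>0$ put $\lambda=e^{\pm2iu^2/\pi}$. Then
$$\frac1{2i}\cot(u^2/\pi)=\mp\Big(\frac12+\frac\lambda{1-\lambda}\Big).$$
The constant terms contribute $\int_{u_0}^{u_1}g\,du$. On the horizontal sides of $\Pi$ we have $|\lambda|=(\sigma/|x|)^b<1/2$. On the vertical sides $\operatorname{Re}(u^2/\pi^2)\in\mathbb Z+[\frac14,\frac12]$, so $\operatorname{Re}\lambda\le0$ and $|\lambda/(1-\lambda)|\le1$. The difference $Q-G$ therefore consists of three parts.

- The horizontal sides contribute at most
$$C\sigma^b\int_\sigma^r\frac{x^{-\mu}}{|\zeta|+x}\,dx\le C\sigma^b(|\zeta|+\sigma)^{-\mu}.$$
- The left side and the tail $u<u_0$ contribute at most $C\sigma^{5/2}/(|\zeta|+\sigma)$, which obeys the same bound.
- On the right side $|x|=r$ and $|\arg x|\le b\pi/4$. Its contribution is analytic and bounded, uniformly in $J$, on a fixed neighborhood of $\bar{\mathbb C}_+$.

Thus $T_*=\sum Q+G_0+O(\sigma^bW)$, where the sum is over the corners and $G_0$ is analytic and uniformly bounded on a fixed neighborhood of $\bar{\mathbb C}_+$. Truncating the Taylor series of $G_0$ in $(s-1)/(s+1)$ after $O(\sqrt J)$ terms gives an error $O(\sigma^b)$.

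A polynomial in the same variable, of degree less than $\nu$ and size $O(\sigma^b)$, restores the interpolation conditions. Finally, average the result $\hat T(s)$ with $\overline{\hat T(\bar s)}$. The prescribed poles are symmetric, so the degree bound is preserved. ∎

### E. Proof of Lemma 8

Write $\zeta_j=s-i\omega_j$ and put
$$Z_\sigma(s)=\prod_{j=1}^{4d}\Big(\frac{\zeta_j+1}{\zeta_j+\sigma}\Big)^\mu .$$
On the axis $|Z_\sigma|\asymp W$, and $Z_\sigma\to Z_0$ uniformly away from the corners as $\sigma\to0$.

At a frequency other than the $\omega_j$, let $\mathbf n(\omega)$ be the inner unit normal of $\Omega(\omega)$ at $T_*(i\omega)$. Near $\omega_j$, let $y_x$ be the derivative $\partial y/\partial x$ at $(i\omega,T_*(i\omega))$, so that $\arg(y_x\mathbf n)=\pm\pi/4$. The function $U_j=1/(y_x\zeta_j^\mu Z_0)$ is continuous and nonzero near $\omega_j$. For $\omega\ne\omega_j$,
$$|\arg(U_jZ_0/\mathbf n)|\le\pi/4+\mu\pi/2<\pi/2 .$$
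Join the $U_j$ to $\mathbf n/Z_0$ by a symmetric partition of unity. This gives a continuous, nowhere zero function $U$ with $U(-\omega)=\overline{U(\omega)}$. It equals $U_j$ near $\omega_j$, and $\operatorname{Re}(UZ_0/\mathbf n)>0$ away from the $\omega_j$.

We claim that, for some $\eta>0$ and all small $\sigma$, (10) holds at every frequency with $UZ_\sigma$ in place of $V$ and $3\eta$ in place of $\eta$.

Near $\omega_j$ we have $y_xUZ_\sigma=(\zeta_j+\sigma)^{-\mu}(1+o(1))$, whose argument has modulus at most $\mu\pi/2+o(1)$. Since $\mu<1/2$, the increment of $y$ caused by $\xi$ lies in the cone $|\arg y|<\pi/4$ when $\eta$ is small. Adding a point of this cone to a point of $\bar\Sigma$ gives a point of $\Sigma$.

On the remaining compact set of frequencies, $\Omega(\omega)$ contains a disc of fixed radius tangent to its boundary at $T_*(i\omega)$. The angle between $UZ_\sigma$ and $\mathbf n$ stays uniformly below $\pi/2$ there. This proves the claim.

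It remains to make the two factors rational. The complement of $\pm I$ is a proper closed subset of the circle $\hat{\mathbb R}$. By Mergelyan's theorem, continuous functions on it are uniform limits of polynomials in $(s-1)/(s+1)$. Apply this to $U$ divided by the real Blaschke product of the nodes, and symmetrize. We obtain a fixed real rational $\hat U\in\mathcal A$ that vanishes at the nodes and satisfies $|\log(\hat U/U)|<\eta$ off $\pm I$.

For the factors of $Z_\sigma$ we use the interlacing poles and zeros of [14]. With an integer $\ell$ and $h=\ell^{-1}\log(1/\sigma)$,
$$\log\prod_{l=0}^{\ell-1}\frac{\zeta+e^{-lh}}{\zeta+e^{-(l+\mu)h}}-\mu\log\frac{\zeta+1}{\zeta+\sigma}=\int_0^{\ell h}\frac{\chi(u)-\mu}{1+\zeta e^u}\,du,$$
where $\chi$ is the indicator function of $\bigcup_l[lh,(l+\mu)h]$. The primitive of $\chi-\mu$ is bounded by $h$ and vanishes at both ends. For $\operatorname{Re}\zeta\ge0$, the total variation of $1/(1+\zeta e^u)$ is at most $\pi/2$. The integral therefore has modulus at most $\pi h/2$.

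Choose $\ell=O(\sqrt J)$ so that $2\pi dh<\eta$. Let $V$ be $\hat U$ times the product of these rational functions over the $4d$ corners. Then $V$ is real, $|V|\le CW$ on the axis, and $|\log(V/(UZ_\sigma))|<2\eta$ off $\pm I$. The lemma follows from the claim. ∎
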